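\documentclass{siamltex}
\usepackage{algorithm}
\usepackage{algcompatible}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{example}{Example}[section]
\newcommand{\eps}{\epsilon_M}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\Dist}{\textsc{Dist}}
\newcommand{\Ins}{\textsc{Insert}}
\newcommand{\Nul}{\textsc{Null}}
\newcommand{\ct}[1]{\langle #1\rangle}

\title{Componentwise backward stable Sherman--Morrison solves from triangular factors, without refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sherman--Morrison formula solves $(A+uv^T)x=b$ at the cost of two solves with $A$, but it is unstable, and its known repairs can fail when $A$ is numerically singular. We show that the instability can be removed when triangular factors $A=LR$ are available. Suppose that the factors are real and have $m$ nonzeros, and that $A+uv^T$ is nonsingular. We give a direct method that uses $\mathcal O(m+n\log n)$ operations in working precision. Its output solves exactly a problem in which every entry of $L$, $R$, $u$ and $v$ has a relative perturbation $\mathcal O(n\eps)$, where $\eps$ is the unit roundoff. Nothing is assumed about conditioning or scaling, and $A$ may be singular. The method stores the ratios $(A^{-1}b)_j/(A^{-1}u)_j$ through the gaps between them. It solves every real nonsingular Hessenberg system with a componentwise backward error of the same order as that of triangular substitution. For updates of rank $k$ we give a second method, which is normwise backward stable relative to the sizes of the factors. It needs $2(k+1)m+\mathcal O(nk^2\log n)$ flops, where the first term is that of the Woodbury formula. All results are in the standard floating-point model, without overflow or underflow and with $\eps$ small relative to the dimensions.
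\end{abstract}

\begin{keywords}
Sherman--Morrison formula; componentwise backward stability; Hessenberg systems; sparse matrices.
\end{keywords}

\section{Introduction}
The Sherman--Morrison (SM) formula expresses the solution of
\begin{equation}\label{eq:main}
Bx=b,\qquad B=A+uv^T\in\mathbb R^{n\times n},
\end{equation}
in the form
\begin{equation}\label{eq:SM}
x=y-\theta z,\qquad y=A^{-1}b,\quad z=A^{-1}u,\quad \theta=\frac{v^Ty}{\beta},\quad \beta=1+v^Tz .
\end{equation}
The Woodbury (SMW) formula does the same for an update $UV^T$ of rank $k$; see~\cite{Hager89}. If $A=LR$ with sparse triangular factors, then \eqref{eq:SM} costs a constant number of operations per nonzero of the factors, even though $B$ is dense.

The price is stability. Hashemi and Nakatsukasa~\cite{HN25} trace the difficulty to the subtraction $y-\theta z$, which cancels when $x$ is much smaller than $y$. They add iterative refinement (SM-IR) and conjecture that the result is backward stable when $\kappa(A)$ and $\kappa(B)$ are safely below $\eps^{-1}$. They also seek componentwise stability, and obtain it after one refinement step provided that a term containing $|A^{-1}u|$ is small enough~\cite[\S4]{HN25}. In~\cite{HN26} they prove that SM is normwise backward stable up to an extra term of size $\eps(\|A\|+\|u\|\|v\|)\|\hat y\|$. There they also adapt the mixed block elimination of Govaerts~\cite{Govaerts91} to obtain a modified method (MSM), whose stability can be certified a posteriori. Govaerts and Pryce~\cite{GP90} showed that one refinement step handles certain nearly singular $A$ in a well-conditioned bordered system. For other analyses see~\cite{Yip86,Ma25}. All of this work treats the solver for $A$ as a black box.

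The classical alternative is to update a factorization. Updating a QR factorization is normwise stable~\cite{GGMS74}, but it takes $\mathcal O(n^2)$ operations and fills in a sparse factor. Orthogonal methods of linear cost exist when $A$ is banded~\cite{CG03,OT13,CO26}.

In this work we show that no choice between speed and stability is needed for~\eqref{eq:main}, whatever the sparsity pattern of the factors. Let $m=\nnz(L)+\nnz(R)$. For nonsingular $B=LR+uv^T$, we compute in $\mathcal O(m+n\log n)$ operations a vector $\hat x$ with
\begin{equation}\label{eq:goal}
\begin{gathered}
\big((L+\Delta L)(R+\Delta R)+(u+\Delta u)(v+\Delta v)^T\big)\hat x=b,\\
|\Delta L|\le\gamma|L|,\quad |\Delta R|\le\gamma|R|,\quad |\Delta u|\le\gamma|u|,\quad |\Delta v|\le\gamma|v|,
\end{gathered}
\end{equation}
where $\gamma=\mathcal O(n\eps)$ (Theorem~\ref{thm:rank1}). Up to the constant in $\gamma$, this is the guarantee that substitution gives for $LRx=b$, before any update. It involves no condition number, growth factor or refinement, and it preserves every zero in the data.

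The idea is to rewrite \eqref{eq:SM} as
\begin{equation}\label{eq:points}
x_j=z_j(p_j-\theta),\qquad p_j=y_j/z_j .
\end{equation}
Cancellation now means that the points $p_j$ cluster around $\theta$. We never round these points to floating-point numbers. We keep them in sorted order and store only the gaps between neighbors, so that every difference is a sum of nonnegative numbers. Each step of substitution creates one new point. We show that the step is backward stable \emph{for all values of $\theta$ at once}, provided it is carried out relative to a weighted median of the earlier points. Measuring from a nearby point to preserve differences is familiar from secular equation solvers~\cite{GE94}, and carrying a free parameter through substitution is the basis of Hyman's method~\cite[\S14.6.1]{Higham02}. We have not seen the gap representation or the median rule used for linear systems.

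The natural setting for the method is a Hessenberg system $Hx=b$. For every real nonsingular $H$ we obtain $(H+\Delta H)\hat x=b$ with $|\Delta H|\le\mathcal O(n\eps)|H|$ (Theorem~\ref{thm:hess}). We know of no earlier $\mathcal O(n^2)$ method with this property, even for dense $H$. Gaussian elimination achieves it after a row scaling that depends on the solution~\cite{Skeel79}, or after refinement under conditioning and scaling hypotheses~\cite{Skeel80}. For tridiagonal matrices there are results for special classes~\cite{Higham90}, and a stable pivoting strategy that inspects the right-hand side~\cite{BL98}. A divide-and-conquer solver for block Hessenberg systems is known to be stable for block diagonally dominant matrices and M-matrices~\cite{vMS96}.

We give two extensions. Theorem~\ref{thm:transfer} applies to any solver for $A$ that is a fixed sequence of linear operations, and passes its backward error analysis on to $A+uv^T$. Theorem~\ref{thm:rankk} treats updates of any rank. There the bound is normwise, and the flop count equals that of SMW up to an additive $\mathcal O(nk^2\log n)$.

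Our algorithms are different from SM-IR and MSM, and we do not address the open questions about those two methods. The results are theoretical, and we report no machine experiments.

\paragraph{Notation}
All data are real. We use the model $fl(a\circ b)=(a\circ b)(1+\delta)$, $|\delta|\le\eps$, with exact comparisons and sign changes and no overflow or underflow. Operation counts include integer operations on words of $\mathcal O(\log n)$ bits. Absolute values and inequalities between arrays are entrywise, and $\|\cdot\|$ is the 2-norm. As in~\cite{Higham02}, $\gamma_j=j\eps/(1-j\eps)$, and $\tilde\gamma_j$ means $\gamma_{cj}$ for an absolute constant $c$. We use $\gamma_i+\gamma_j+\gamma_i\gamma_j\le\gamma_{i+j}$ freely. The symbol $\ct{j}$ stands for any number in $[(1-\eps)^j,(1-\eps)^{-j}]$. Thus $\ct{i}\ct{j}$ and $\ct{i}/\ct{j}$ are $\ct{i+j}$, and $|\ct{j}-1|\le\gamma_j$. If each term of a sum of nonnegative numbers is multiplied by a factor $\ct{j}$, then so is the sum.

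\section{A failure that refinement does not repair}\label{sec:failure}
We begin with a well-conditioned problem on which SM, SM-IR and MSM all fail.

\begin{example}\label{ex:cyclic}\normalfont
Consider binary arithmetic with rounding to nearest and $\eps=2^{-d}$. Take $\ell\ge d+2$ and $n=2\ell-1$, so that $n=109$ suffices in double precision. Let $A$ be lower bidiagonal, with $1$ on the diagonal and $-2$ below it, and let
\[
u=e_1,\qquad v=-2e_n,\qquad b=e_1+e_\ell .
\]
Then $B=I-2C$ with $C$ a cyclic shift, so $\kappa_2(B)\le3$.

Forward substitution gives $\hat z_j=2^{j-1}$. Since $fl(2^{\ell-1}+1)=2^{\ell-1}$, it also gives $\hat y=\hat z$. Hence $\hat\beta=fl(1-2^n)=-2^n$ and $\hat\theta=1$, and SM returns $\hat x=0$. The residual is $b$ again, so SM-IR returns $0$ after any number of steps.

MSM solves $Aw=b-\hat\theta u$ and returns $w-\theta_1z$, where $\theta_1=(v^Tw-\hat\theta)/\hat\beta$. Here $\hat w_j=2^{j-\ell}$ for $j\ge\ell$ and $\hat w_j=0$ otherwise, and $\hat\theta_1=2^{1-\ell}$. The output is $-2^{j-\ell}$ for $j<\ell$ and $0$ for $j\ge\ell$. The first entry of its residual exceeds $1$, so its normwise backward error in the $\infty$-norm is at least $2/5$.
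\end{example}

Here $\kappa(A)>\eps^{-1}$, so the conjecture of~\cite{HN25} is not contradicted. But $A$ is only an auxiliary matrix, and its conditioning says nothing about the problem being solved. Doubling the precision merely doubles the size of the example.

In this regime a black box need not be of any use. Let $A=\mathrm{diag}(\delta,M)$ with $\|M\|=1$ and $0<\delta\le\eps$. For every right-hand side $c$, the vector $y=\eps^{-1}\|c\|e_1$ satisfies $\|c-Ay\|\le2\eps\|A\|\|y\|$, and likewise for $A^T$. So normwise backward stable solvers for $A$ and $A^T$ may reveal nothing about $M$, although a system with $A+e_1e_1^T$ contains a system with $M$. This is why we work inside the substitution.

\section{Storing points by their gaps}\label{sec:list}
A \emph{gap list} is an ordered list of points, with a nonnegative floating-point number (the gap) between each pair of neighbors. The gaps define exact real positions, up to a common translation. We use one letter for a point and for its position. Positions occur only in the analysis. The list starts with one point and supports two operations:
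\begin{itemize}
\item $\Dist(p,p')$ returns an approximation to $p-p'$;
\item $\Ins(p,\tau)$ creates a point at approximately $p+\tau$, for a floating-point number $\tau$.
\end{itemize}
An insertion may move the old points slightly, but it never changes their order.

\begin{lemma}\label{lem:list}
A gap list subject to at most $n$ insertions can be maintained with the following properties.
\begin{enumerate}
\item[(a)] $\Dist(p,p')=(p-p')\ct{2n}$, where the positions are taken at the time of the call or at any later time.
\item[(b)] If $q$ is created by $\Ins(p,\tau)$, then $q-p=\tau\ct{3n}$ from then on.
\item[(c)] A call to $\Dist$ or a comparison of list order takes $\mathcal O(1)$ operations. An insertion takes $\mathcal O(\log n)$ amortized operations.
\end{enumerate}
\end{lemma}

\begin{proof}
Add sentinel points $\pm\infty$, joined to the list by infinite gaps.

\emph{The tree.} We use a weight-balanced B-tree~\cite{AV03} whose leaves, at level $0$, are the gaps in order. Each node covers the stretch between two points, its endpoints. Each point other than $+\infty$ is identified with the leaf to its right. The weight of a node is its number of leaves. An insertion replaces a leaf by two sibling leaves. Then, from the bottom up, any node of level $h\ge1$ whose weight exceeds $2\cdot8^h$ is split in two, and a new root is added if needed. The children of such a node have weight at most $8^h/4$, so both parts can be given weight at least $8^h/2$. Hence nodes have $\mathcal O(1)$ children, the height is $\mathcal O(\log n)$, and there are $\mathcal O(n/8^h)$ splits at level $h$ in total. The endpoints of a node do not change until it is split.

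For each ancestor $w$ of a point $p$, including its own leaf, we store a pointer to $w$ and two numbers. These are the computed sums $\lambda(p,w)$ and $\rho(p,w)$ of the gaps of $w$ to the left and to the right of $p$. The length of $w$ is available as $\rho(p_0,w)$, where $p_0$ is its left endpoint. We also store a label for $p$, which packs the child indices on its root-to-leaf path into $\mathcal O(\log n)$ bits. Two labels give the list order and, through their leading differing digit, the level of the lowest common ancestor, in $\mathcal O(1)$ word operations.

The sums for a new point are formed from the bottom up, with $\mathcal O(1)$ additions per level. After a split at level $h$, we recompute the level-$h$ data of the points below the two parts, and the labels of the points below their parent. This, and the initialization of a new root, costs $\mathcal O(8^h)$. All splits together therefore cost $\mathcal O(n\log n)$.

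\emph{Distances.} Let $p'$ precede $p$, and let $w'$ and $w$ be the children of their lowest common ancestor that contain them. $\Dist(p,p')$ adds $\rho(p',w')$, the lengths of the children between $w'$ and $w$, and $\lambda(p,w)$. We set $\Dist(p',p)=-\Dist(p,p')$ and $\Dist(p,p)=0$. The distance to a sentinel is infinite.

\emph{Insertion.} Let $\tau\ge0$; the case $\tau<0$ is the mirror image. Call a point $a$ \emph{near} if $\Dist(a,p)\le\tau$. The left endpoint of the root is near and its right endpoint is not. Any internal node with this property has a child with the same property. In $\mathcal O(\log n)$ operations we thus descend to a gap $g$ between neighbors $a$ and $a'$ with
\[
0\le D:=\Dist(a,p)\le\tau<\Dist(a',p).
\]
Indeed, $a'$ is not near, so it follows $p$, and hence $a$ equals or follows $p$. The descent does not need the computed distances to be monotone. We put $q$ between $a$ and $a'$, with gaps
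\[
g_1=\min\{fl(\tau-D),\,g\},\qquad g_2=fl(g-g_1).
\]
This proves (c).

\emph{Errors.} If $g$ is finite, then $0\le g_1\le g$ gives $g_1+g_2=g\ct{1}$. So an insertion multiplies the distance between any two old finite points by $\ct{1}$. The value $|\Dist(p,p')|$ is a floating-point sum, in some order, of at most $n$ gaps. Each was recorded at some earlier time, and their stretches tile the stretch between $p'$ and $p$. Summation contributes a factor $\ct{n}$ to each term. All insertions after a gap was recorded contribute another $\ct{n}$. This proves (a).

For (b), take positions just after the insertion. If $g_1=fl(\tau-D)$, then by (a)
\[
q-p=D\ct{2n}+(\tau-D)\ct{1}=\tau\ct{2n}.
\]
Otherwise $g_1=g<fl(\tau-D)$, and the same expression is an upper bound for $q-p$. In this case $q-p$ is the old distance from $p$ to $a'$, which is at least $(1-\eps)^{2n}\tau$ by (a). So again $q-p=\tau\ct{2n}$. Later insertions contribute $\ct{n}$.
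\end{proof}

We will need to add affine functions $a_j(t-p_j)$, $j\in J$, before $t$ is known. Let $W=\sum_{j\in J}|a_j|$. Call $\mu\in J$ an \emph{anchor} if the points up to and including $p_\mu$ in the list carry weight $\sum|a_j|\ge W/3$, and so do the points from $p_\mu$ onward. The next lemma says that expanding about an anchor creates no large terms, wherever $t$ turns out to be.

\begin{lemma}\label{lem:anchor}
Let $\mu$ be an anchor. For any real $t$, put $S=\sum_{j\in J}|a_j||t-p_j|$. Then, with the positions at any one time,
\begin{equation}\label{eq:anchor}
W|t-p_\mu|\le3S,\qquad \sum_{j\in J}|a_j||p_\mu-p_j|\le4S .
\end{equation}
If $W>0$, $|J|\le n$ and $60n\eps<1$, an anchor can be found in $\mathcal O(|J|)$ operations.
\end{lemma}

\begin{proof}
The points on the side of $p_\mu$ away from $t$, together with $p_\mu$, have weight at least $W/3$. Each is at distance at least $|t-p_\mu|$ from $t$. This gives the first inequality. The second follows from $|p_\mu-p_j|\le|t-p_\mu|+|t-p_j|$.

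To find an anchor, compute a threshold $(W/2)\ct{n+1}$. Maintain two prefixes $P\subset P'$ of $J$ in list order, initially $\emptyset$ and $J$. Halve $P'\setminus P$ by linear-time selection~\cite{BFPRT73}, and add the weights of its first half to the computed weight of $P$. The resulting prefix replaces $P$ if its computed weight is below the threshold, and replaces $P'$ otherwise. After $\mathcal O(|J|)$ operations, $P'\setminus P=\{\mu\}$. Computed weights are correct to a factor $\ct{n}$, and $(1-\eps)^{2n+1}\ge0.95$. So $P'$ has weight at least $W/3$, and $P$ has weight at most $2W/3$.
\end{proof}

\section{Componentwise backward stability}

\subsection{Hessenberg systems}
Let $H\in\mathbb R^{n\times n}$ be lower Hessenberg, so that $h_{ij}=0$ for $j>i+1$, and put $h_{n,n+1}=0$. An upper Hessenberg matrix takes this form when its rows and columns are reversed.

We treat $x_1$ as a parameter $t$ and use row $i$ to express $x_{i+1}$ in terms of $t$. An unknown is either \emph{fixed}, with a known value $\hat x_j$, or \emph{moving}, represented as $z_j(t-p_j)$. The slope $z_j$ is a nonzero floating-point number, and $p_j$ is a point of a gap list. A row with $h_{i,i+1}=0$ determines $t$, and the process then restarts. Algorithm~\ref{alg:gap} gives the details.

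\begin{algorithm}[!h]
\caption{Gap substitution for a lower Hessenberg system $Hx=b$.}
\label{alg:gap}
\begin{algorithmic}[1]
\STATE Start a gap list with one point $p_1$. Declare $x_1$ moving, with $z_1=1$.
\FOR{$i=1,\dots,n$}
\STATE Split $\{j\le i: h_{ij}\ne0\}$ into the moving indices $J$ and the fixed indices $K$.
\IF{$J=\emptyset$}
\STATE If $h_{i,i+1}=0$, stop and report that $H$ is singular.
\STATE Fix $\hat x_{i+1}=\big(b_i-\sum_{j\in K}h_{ij}\hat x_j\big)/h_{i,i+1}$.
\ELSE
\STATE Compute $a_j=h_{ij}z_j$ for $j\in J$, and find an anchor $\mu$.
\STATE Compute $s=\sum_{j\in J}a_j$. If $s=0$, set $s=\eps a_\mu$.
\STATE Compute $f=b_i-\sum_{j\in K}h_{ij}\hat x_j-\sum_{j\in J}a_j\,\Dist(p_\mu,p_j)$.
\STATE Create the point $q=\Ins(p_\mu,f/s)$.
\IF{$h_{i,i+1}\ne0$}
\STATE Declare $x_{i+1}$ moving, with $p_{i+1}=q$ and $z_{i+1}=-s/h_{i,i+1}$.
\ELSE
\STATE Fix $\hat x_j=z_j\,\Dist(q,p_j)$ for every moving $x_j$.
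\STATE If $i<n$, start a new list with one point $p_{i+1}$, and declare $x_{i+1}$ moving, with $z_{i+1}=1$.
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:hess}
Let $H\in\mathbb R^{n\times n}$ be lower Hessenberg, let $b\in\mathbb R^n$, and assume $60n\eps<1$. Algorithm~\ref{alg:gap} takes $\mathcal O(\nnz(H)+n\log n)$ operations. It stops in Step~5 only if $H$ is singular. If it does not stop there, its output satisfies
\[
(H+\Delta H)\hat x=b,\qquad |\Delta H|\le\gamma_{60n}|H| .
\]
\end{theorem}

\begin{proof}
The cost follows from Lemmas~\ref{lem:list} and~\ref{lem:anchor}, since each row makes at most one insertion and each unknown is fixed once.

The zeros on the superdiagonal make $H$ block lower triangular, and each diagonal block has its own list. Suppose the algorithm stops in row $i$, which is then the last row of a diagonal block $H_0$. Let $\zeta$ have first entry $1$ and satisfy all equations of $H_0\zeta=0$ but the last. If $x_{j+1}$ was fixed in Step~6 within this block, then row $j$ of $H_0$ involves, besides $x_{j+1}$, only unknowns fixed in the same way. By induction $\zeta$ vanishes at all these indices. As $J=\emptyset$ in row $i$, the last equation holds too. So $H_0$ and $H$ are singular.

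Now suppose the algorithm finishes, and let $r=b-H\hat x$. Consider row $i$, with the sets $J$ and $K$ of Step~3, and put
\[
e=b_i-\sum_{j\in K}h_{ij}\hat x_j,\qquad
E=|b_i|+\sum_{j\in K}|h_{ij}\hat x_j|,\qquad
G=\sum_{j\in J}|h_{ij}\hat x_j| .
\]
If $J=\emptyset$, Step~6 is ordinary substitution and $|r_i|\le\gamma_{n+2}E$.

Let $J\neq\emptyset$. Let $t$ be the point created by the last row of the current block, and take all positions just after its creation. The symbols $a_j$, $s$, $f$ and $z_j$ denote computed values. By Lemma~\ref{lem:list}(a), Step~15 gives $\hat x_j=z_j(t-p_j)\ct{2n+1}$ for each moving unknown. Therefore
\begin{equation}\label{eq:terms}
a_j(t-p_j)=h_{ij}\hat x_j\ct{2n+2}\quad(j\in J),\qquad
s(q-t)=h_{i,i+1}\hat x_{i+1}\ct{2n+2}.
\end{equation}
In the last row of a block we have $q=t$, and both sides of the second identity are read as zero. With $S$ and $W$ as in Lemma~\ref{lem:anchor}, it follows that $S\le(1+\gamma_{2n+2})G$.

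Each term in Step~10 acquires a factor $\ct{n+1}$, and each distance has an error $\ct{2n}$. The division in Step~11 and Lemma~\ref{lem:list}(b) give $s(q-p_\mu)=f\ct{3n+1}$. Hence
\[
s(q-p_\mu)=b_i\ct{4n+2}-\sum_{j\in K}h_{ij}\hat x_j\ct{4n+2}-\sum_{j\in J}a_j(p_\mu-p_j)\ct{6n+2}.
\]
Step~9 gives $|s-\sum_{J}a_j|\le\gamma_nW$, also when a zero is replaced. Subtract $s(t-p_\mu)$ from both sides and apply \eqref{eq:anchor} to get
\begin{equation}\label{eq:key}
\Big|s(q-t)-\Big(e-\sum_{j\in J}a_j(t-p_j)\Big)\Big|
\le\gamma_{4n+2}E+(4\gamma_{6n+2}+3\gamma_n)S .
\end{equation}
We have $r_i=e-\sum_Jh_{ij}\hat x_j-h_{i,i+1}\hat x_{i+1}$. So \eqref{eq:terms} and \eqref{eq:key} yield
\[
|r_i|\le\gamma_{4n+2}E+\big(\gamma_{27n+8}(1+\gamma_{2n+2})+\gamma_{2n+2}\big)G+\gamma_{2n+2}|h_{i,i+1}\hat x_{i+1}| .
\]
Collecting all rows,
\[
|r|\le\gamma_{29n+10}|H||\hat x|+\gamma_{4n+2}|b| .
\]
Now use $|b|\le|H||\hat x|+|r|$ and $(1-\gamma_j)^{-1}\le1+\gamma_{2j}$. This gives
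\[
|r|\le\gamma_{41n+16}|H||\hat x|\le\gamma_{60n}|H||\hat x|.
\]
By the Oettli--Prager theorem~\cite[Thm.~7.3]{Higham02}, this inequality is equivalent to the existence of $\Delta H$.
\end{proof}

The computed $s$ and $f$ may have no correct digits, and the points $p_j$ may be far from their exact counterparts. The proof uses only that the list describes a single configuration of real numbers, whose differences can be read off accurately.

\subsection{Rank-one updates}
Let $L$ be lower triangular and $R$ upper triangular. The system $(LR+uv^T)x=b$ is equivalent to
\begin{equation}\label{eq:embed}
u\theta+Lw=b,\qquad -w+Rx=0,\qquad -\theta+v^Tx=0 .
\end{equation}
Order the unknowns as $\theta,w_1,\dots,w_n,x_n,\dots,x_1$, and list the second group of equations from last to first. Then \eqref{eq:embed} is a lower Hessenberg system of order $2n+1$. We can now prove the main result.

\begin{theorem}\label{thm:rank1}
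Let $L,R\in\mathbb R^{n\times n}$ be lower and upper triangular, possibly singular, with $m$ nonzeros in total. Let $u,v,b\in\mathbb R^n$. Assume that $LR+uv^T$ is nonsingular and that $360n\eps<1$. Then Algorithm~\ref{alg:gap}, applied to \eqref{eq:embed}, takes $\mathcal O(m+n\log n)$ operations and returns $\hat x$ satisfying \eqref{eq:goal} with $\gamma=\gamma_{360n}$.
\end{theorem}

\begin{proof}
A null vector of \eqref{eq:embed} has $w=Rx$, $\theta=v^Tx$ and $(LR+uv^T)x=0$. So the Hessenberg matrix is nonsingular. It has at most $m+3n+1$ nonzeros and order at most $3n$. Theorem~\ref{thm:hess} gives
\begin{gather*}
(u+\Delta u)\hat\theta+(L+\Delta L)\hat w=b,\\
(I+D)\hat w=(R+\Delta'R)\hat x,\qquad (1+\delta)\hat\theta=(v+\Delta'v)^T\hat x,
\end{gather*}
where $D$ is diagonal and all entrywise relative perturbations are at most $\gamma_{180n}$. Set $R+\Delta R=(I+D)^{-1}(R+\Delta'R)$ and $v+\Delta v=(v+\Delta'v)/(1+\delta)$, and eliminate $\hat w$ and $\hat\theta$. The bounds follow from $2\gamma_j/(1-\gamma_j)=\gamma_{2j}$.
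\end{proof}

Suppose that $L$ and $R$ come from Gaussian elimination on $A$, with any pivoting strategy, and absorb the permutations into the data. Then $|A-LR|\le\gamma_n|L||R|$ by~\cite[Thm.~9.3]{Higham02}. Hence, under the assumptions of the theorem and for $n\eps$ small enough,
\begin{equation}\label{eq:resid}
|b-(A+uv^T)\hat x|\le\tilde\gamma_n\big(|L||R|+|u||v|^T\big)|\hat x| .
\end{equation}
Compare this with the SM residual bound~\cite[Thm.~4.4]{HN25}, which contains a further term involving $|\hat\theta||A^{-1}u|$. That term is the reason for refinement, and it is absent here. Multiplying \eqref{eq:resid} by $|B^{-1}|$ gives a forward error bound in which $A^{-1}$ does not appear.

The bound is relative to $|L||R|+|u||v|^T$, rather than to $|B|$. So it reflects any growth in the given factorization and any cancellation in the sum $A+uv^T$. This cannot be avoided by a method that sees only $L$, $R$, $u$ and $v$, since the factors in general determine $A$ only to within about $\eps|L||R|$.

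\begin{example}\normalfont
We trace Algorithm~\ref{alg:gap} on Example~\ref{ex:cyclic}. As $A$ is already triangular, we use the unknowns $\theta,x_1,\dots,x_n$, and we place the point of $\theta$ at $0$. The slope of $x_j$ is $-2^{j-1}$. Its point is $1$ for $j<\ell$ and $1+2^{1-\ell}$ for $j\ge\ell$. The last row creates the point $t=1+2^{1-\ell}+2^{-n}$. All three positions would round to $1$, but their gaps are stored exactly. The output is $\hat x_j=-2^{j-\ell}$ for $j<\ell$ and $\hat x_j=-2^{j-1-n}$ for $j\ge\ell$. Its residual is $2^{1-\ell}e_1+2^{-\ell}e_\ell$, whose entries are below $\eps$.
\end{example}

\subsection{Other solvers for $A$}
Many fast solvers are not given by a pair of triangular factors, but still apply a fixed sequence of linear operations to the right-hand side. Examples are cyclic reduction, FFT-based solvers written in real arithmetic, and solvers that apply stored Householder reflectors.

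Define a \emph{linear solver of length $N$} to be a sequence of variables $w_1,\dots,w_N$ as follows. The first $n$ hold the right-hand side. Each later one is given by an instruction $w_i=w_j\pm w_l$, $w_i=\alpha w_j$ or $w_i=w_j/\alpha$. Here $j,l<i$, $j\ne l$, and the constants $\alpha\neq0$ do not depend on the right-hand side. The output $x$ consists of $n$ distinct variables.

An \emph{$\eta$-run} is an execution in which each variable operand of each instruction is first multiplied by its own factor $1+\delta$, $|\delta|\le\eta$. This is the usual model of arithmetic without a guard digit~\cite[\S2.4]{Higham02}, with unit roundoff $\eta$.

\begin{theorem}\label{thm:transfer}
Let a linear solver of length $N$ and vectors $u,v,b\in\mathbb R^n$ be given. Assume $120(N+1)\eps<1$, and let $\eta=\gamma_{120(N+1)}$. In $\mathcal O(N\log N)$ operations one can compute a vector $\hat x$ that is the output of an $\eta$-run on the right-hand side
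\[
b+\Delta b-(u+\Delta u)(v+\Delta v)^T\hat x,
\]
where $|\Delta b|\le\eta|b|$, $|\Delta u|\le\eta|u|$ and $|\Delta v|\le\eta|v|$.

In particular, suppose that every $\eta$-run solves its system exactly for some matrix $A+\Delta A$, with $\Delta A$ in a set $\mathcal E$. Then, for some $\Delta A\in\mathcal E$,
\[
\big(A+\Delta A+(u+\Delta u)(v+\Delta v)^T\big)\hat x=b+\Delta b .
\]
\end{theorem}

\begin{proof}
Take the unknowns $\theta,w_1,\dots,w_N$. For $i\le n$, let row $i$ be $u_i\theta+w_i=b_i$. For $n<i\le N$, let it be the instruction for $w_i$, written as $w_i-w_j\mp w_l=0$, $w_i-\alpha w_j=0$ or $\alpha w_i-w_j=0$. Let the last row be $v^Tx-\theta=0$.

This system is lower Hessenberg with $\mathcal O(N)$ nonzeros. Its superdiagonal has no zeros, and its last row contains the moving unknown $\theta$. So Algorithm~\ref{alg:gap} does not stop in Step~5, and Theorem~\ref{thm:hess} applies. Divide perturbed row $i\le N$ by the factor perturbing the coefficient of $w_i$, and the last row by the factor perturbing that of $\theta$. All remaining relative perturbations are at most $\eta$. The rows now say that $\hat\theta=(v+\Delta v)^T\hat x$, that $(\hat w_1,\dots,\hat w_n)^T=b+\Delta b-(u+\Delta u)\hat\theta$, and that $\hat w$ is an $\eta$-run.
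\end{proof}

Thus a normwise, componentwise or structured backward error bound for the solver, proved in this model, survives a rank-one update with $\eps$ replaced by $\mathcal O(N\eps)$.

\section{Updates of higher rank}\label{sec:rankk}
With $k>1$ parameters the points become hyperplanes, which cannot be sorted. We settle for a normwise bound, and keep an orthonormal basis of the partial solutions during substitution. This is the principle of orthogonalized shooting~\cite{Godunov61,Conte66}, and of the orthogonal solvers for banded structure cited above. For a general sparsity pattern, any earlier unknown may be needed again, and updating the whole basis at every row takes time quadratic in $n$. A recursion avoids this.

Let $T\in\mathbb R^{q\times q}$ be lower triangular, possibly singular, and let $F\in\mathbb R^{q\times p}$. Algorithm~\ref{alg:null} computes $p$ orthonormal vectors in the null space of $[F\ \ T]$.

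\begin{algorithm}[!h]
\caption{$Z=\Nul(F,T)$, with $Z\in\mathbb R^{(p+q)\times p}$.}
\label{alg:null}
\begin{algorithmic}[1]
\STATE If $q\le p$, compute a Householder QR factorization of $[F\ \ T]^T$ and return the last $p$ columns of the orthogonal factor.
\STATE Otherwise partition $[F\ \ T]=\begin{bmatrix}F_1&T_{11}&0\\F_2&T_{21}&T_{22}\end{bmatrix}$, with $T_{11}$ of order $\lceil q/2\rceil$.
\STATE Compute $Z_1=\Nul(F_1,T_{11})$ and $F'=[F_2\ \ T_{21}]Z_1$.
\STATE Compute $Z_2=\Nul(F',T_{22})$, and write $Z_2=\begin{bmatrix}C\\X\end{bmatrix}$ with $C\in\mathbb R^{p\times p}$.
\STATE Return $Z=\begin{bmatrix}Z_1C\\X\end{bmatrix}$.
\end{algorithmic}
\end{algorithm}

We use the standard analysis of Householder QR~\cite[Lem.~19.3, Thm.~19.4]{Higham02}. For $M\in\mathbb R^{i\times j}$ with $i\ge j$, the computed triangular factor is exact for an orthogonal $Q$ and a matrix whose columns differ from those of $M$ by relative amounts $\tilde\gamma_{ij}$ in norm. Each computed column of $Q$ has error at most $\tilde\gamma_{ij}$. No rank condition is needed.

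\begin{lemma}\label{lem:null}
There is an absolute constant $c_0$ with the following property. Let $\xi=c_0p^2\eps$, and assume $q\xi\le1/40$. Then the singular values of the computed $\hat Z$ lie in $[e^{-(2q-1)\xi},e^{(2q-1)\xi}]\subset[0.95,1.06]$, and every row $h^T$ of $[F\ \ T]$ satisfies
\[
\|h^T\hat Z\|\le8q\xi\|h\| .
\]
The cost is $2p\,\nnz(T)+\mathcal O(qp^2\log(2+q/p))$ flops.
\end{lemma}

\begin{proof}
Each nonzero of $T$ belongs to a base case or to exactly one block $T_{21}$, where it costs $2p$ flops. All other work is $\mathcal O(qp^2)$ per level of the recursion. This gives the cost.

For the errors we use induction on $q$. If $q\le p$, then $\|\hat Z-Q_2\|\le\sqrt p\,\tilde\gamma_{pq}$, where $Q_2$ has orthonormal columns and $\|h^TQ_2\|\le\tilde\gamma_{pq}\|h\|$. Both claims follow for large enough $c_0$.

Let $q>p$, $q_1=\lceil q/2\rceil\le2q/3$ and $q_2=q-q_1\le q/2$. With $Y=\mathrm{diag}(\hat Z_1,I_{q_2})$ we have
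\[
\hat Z=Y\hat Z_2+E,\qquad \|E\|\le\gamma_p\|\hat Z_1\|_F\|\hat Z_2\|_F\le\xi/2 .
\]
By induction, the singular values of $Y\hat Z_2$ lie between $e^{-(2q-2)\xi}$ and $e^{(2q-2)\xi}$. Adding $E$ changes each by a factor in $[e^{-\xi},e^{\xi}]$, which proves the first claim.

For a row $h^T$ among the first $q_1$, induction gives
\[
\|h^T\hat Z\|\le(1.06\cdot8q_1\xi+\xi/2)\|h\|\le8q\xi\|h\|.
\]
For a later row, let $g^T$ be the corresponding row of $[\hat F'\ \ T_{22}]$. Then
\[
\|h^TY-g^T\|\le\gamma_{p+q_1}\|\hat Z_1\|_F\|h\|\le q\xi\|h\|,
\]
and so $\|g\|\le1.1\|h\|$. Induction applied to the second call yields
\[
\|h^T\hat Z\|\le(1.1\cdot8q_2\xi+1.06\,q\xi+\xi/2)\|h\|\le8q\xi\|h\| .
\]
\end{proof}

Now let $B=LR+UV^T$ with $U,V\in\mathbb R^{n\times k}$, $1\le k\le n$ and $n\ge2$. To exclude trivial cases, take $L,R,U,V$ and $b$ to be nonzero, and put
\[
\nu=\|L\|_F\|R\|_F+\|U\|_F\|V\|_F .
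\]
By exact scalings with powers of two, we arrange that $\|R\|_F$, $\|V\|_F$ and $\|b\|/\nu$ lie in $[1/4,1]$. The scalings of $R$ and $V$ are compensated in $L$ and $U$, and that of $b$ is undone at the end. The normalization of $L$ and $R$ is done once, and we count it as part of the factorization. Consider the homogeneous system
\begin{equation}\label{eq:hom}
-b\omega+U\theta+Lw=0,\qquad -w+Rx=0,\qquad -\theta+V^Tx=0,
\end{equation}
with $\omega\in\mathbb R$ and $\theta\in\mathbb R^k$. Put $\omega$ first and order the rest as in \eqref{eq:embed}. The first $2n$ equations then have a matrix $[F\ \ T]$ with $p=k+1$ and $q=2n$. Let $G$ be the matrix of the last $k$ equations.

\begin{algorithm}[!h]
\caption{Solving $(LR+UV^T)x=b$ by orthogonalized substitution.}
\label{alg:rankk}
\begin{algorithmic}[1]
\STATE Compute $Z=\Nul(F,T)$ and the $k\times(k+1)$ matrix $GZ$.
\STATE Let $g$ be the last column of the orthogonal factor in a Householder QR factorization of $(GZ)^T$.
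\STATE Compute $Zg$, and call its parts $\omega,\theta,w,x_0$. If $\omega=0$, set $\omega=\eps$.
\STATE Return $\hat x=x_0/\omega$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rankk}
There is an absolute constant $c$ such that, if $cn^{3/2}k^2\eps\le1$, then the output of Algorithm~\ref{alg:rankk} satisfies
\[
\|b-(LR+UV^T)\hat x\|\le cn^{3/2}k^2\eps\big(\nu\|\hat x\|+\|b\|\big).
\]
No assumption on the rank or conditioning of $L$, $R$ or $B$ is needed. With $m=\nnz(L)+\nnz(R)$, the cost is $2(k+1)m+\mathcal O(nk^2\log n)$ flops.
\end{theorem}

\begin{proof}
The cost follows from Lemma~\ref{lem:null}, since $\nnz(T)=m+n$.

Let $\zeta=nk^2\eps$, and let $\psi$ be the computed product $Zg$, with parts $\omega,\theta,w,x_0$. We have $|\|\hat g\|-1|\le\tilde\gamma_{k^2}$ and $\|\psi-\hat Z\hat g\|=\mathcal O(k^{3/2}\eps)$. Hence $\|\psi\|\ge1/2$.

Every row $h^T$ of \eqref{eq:hom} satisfies $|h^T\psi|=\mathcal O(\zeta)\|h\|$. For the first $2n$ rows this follows from Lemma~\ref{lem:null}. For a row of $G$, the computed $h^T\hat Z$ has error $\mathcal O(n\sqrt k\,\eps)\|h\|$, and its product with $\hat g$ is $\mathcal O(k^2\eps)\|h\|$ by the Householder analysis.

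Let $r_1,r_2,r_3$ be the three left-hand sides of \eqref{eq:hom} at $\psi$. By the scaling, $\|L\|_F$, $\|U\|_F$ and $\|b\|$ are at most $4\nu$. Summing over rows gives
\[
\|r_1\|=\mathcal O(\zeta\nu),\qquad \|r_2\|+\|r_3\|=\mathcal O(\sqrt n\,\zeta).
\]
Therefore
\begin{equation}\label{eq:homres}
\|Bx_0-b\omega\|=\|r_1+Lr_2+Ur_3\|=\mathcal O(\sqrt n\,\zeta\nu).
\end{equation}
Also $\|w\|\le\|x_0\|+\|r_2\|$ and $\|\theta\|\le\|x_0\|+\|r_3\|$. Together with $\|\psi\|\ge1/2$, this gives $|\omega|+\|x_0\|\ge1/10$ when $c$ is large enough. This inequality and \eqref{eq:homres} both remain true if a zero $\omega$ is replaced by $\eps$.

Divide \eqref{eq:homres} by $|\omega|$, and use $1/|\omega|\le10(1+\|x_0/\omega\|)$ and $\nu\le4\|b\|$. We obtain
\[
\|B(x_0/\omega)-b\|=\mathcal O(\sqrt n\,\zeta)\big(\nu\|x_0/\omega\|+\|b\|\big).
\]
Rounding in the final division adds at most $\eps\nu\|x_0/\omega\|$.
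\end{proof}

SMW makes $k+1$ substitutions with each factor, which costs $2(k+1)m+\mathcal O(nk)$ flops before the capacitance matrix is formed. So when $m\gg nk\log n$, Algorithm~\ref{alg:rankk} has the same flop count to leading order. Its output is normwise backward stable for $B$ in the usual sense whenever $\nu$ is a modest multiple of $\|B\|$. If a Householder factorization $A=QR$ is given instead, we apply $Q^T$ to $U$ and $b$ and take $L=I$. No growth factor then enters.

\paragraph{Limitations and open problems}
The slopes and gaps in Algorithm~\ref{alg:gap} can be exponentially large or small, as can the vector $z$ in SM. An implementation may need to store their exponents as separate integers. The algorithm also has a larger constant in its operation count than SM. Algorithm~\ref{alg:rankk} works with nearly orthonormal bases and matrix products, and is the simpler choice when a normwise bound is enough.

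Our componentwise results cover real updates of rank one. We do not know whether a bound like \eqref{eq:goal} can be achieved in nearly linear time for rank two.

\end{document}
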